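# EXPONENTIAL LOWER BOUNDS FOR POLYNOMIAL SUM-OF-SQUARES DECOMPOSITIONS AND FOR QUADRATIC LIFTINGS WITH EXACT DUAL ESTIMATES

Claude

*Autonomous unpublished manuscript*

UDC 519.8

Let $P$ be a real polynomial in $z=(z_1,\dots,z_n)$, and let $X\subseteq\mathbb R^n$ be a nonempty set given by polynomial equations. The problem is to find

$$f^*=\inf_{z\in X}P(z). \tag{1}$$

Unless stated otherwise, $X=\mathbb R^n$.

Shor [1] bounds $f^*$ from below by passing to a quadratic problem in more variables. A *lifting* of (1) consists of polynomials $\varphi=(\varphi_1,\dots,\varphi_{\bar n})$, the first $n$ of which are $z_1,\dots,z_n$, and quadratic functions $K_0,\dots,K_{\bar m}$ of $y\in\mathbb R^{\bar n}$ such that

$$K_0(\varphi(z))=P(z),\qquad K_i(\varphi(z))=0\quad(i\ge1)\qquad\text{for all }z\in X.$$

Any number of the constraints $K_i=0$ may be redundant. The *dual estimate* of the lifting is

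$$\psi^*=\sup_u\ \inf_y\Big(K_0(y)+\sum_{i\ge1}u_iK_i(y)\Big)\le f^*. \tag{2}$$

Liftings are usually built by *elementary substitutions* $y_j=AB$, where $A$ and $B$ are affine functions of the earlier variables. Let $C(q)$ be the least number of such substitutions after which a polynomial $q$ becomes an affine function of the variables. This is the multiplicative complexity of $q$, with additions and arbitrary real constants free of charge. It is a lower bound for the size of every division-free arithmetic circuit computing $q$.

The *full lifting* of a polynomial of degree $2\delta$ uses all monomials of degree at most $\delta$ and all quadratic relations among them. If it gives $\psi^*=f^*$, the polynomial is said to have the ω-property. In [1] this property is proved for one variable, the dependence of $\psi^*$ on the substitutions is pointed out, and a general method of making the estimate exact is asked for. The ω-property holds precisely when $P-f^*$ is a sum of squares [2], which is the starting point of the hierarchies of Lasserre [3] and Parrilo [4].

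The full lifting has polynomial size if $P$ is given by all its coefficients; see [5] for the resulting algorithm. It is exponentially large if $P$ is given by a short list of terms or a short chain of substitutions. This leaves a basic question about the method. *When an exact estimate exists, can substitutions adapted to $P$ produce it with a number of variables comparable to the size of $P$?*

The lower bounds that we know of do not decide this. Those in [6, 7] concern one relaxation serving a whole family of objectives. Those in [8, 9] count monomials or bits of a certificate. For proofs written as circuits, the bounds in [10] restrict the circuits, and those in [11] rest on a conjecture.

We answer the question in the negative, with no unproved hypothesis.

- The main result, Theorem 4, gives explicit integer forms in $n$ variables, of degree $O(n)$ and with $O(n^3)$ terms, that are sums of squares. In **every** decomposition $\sum q_i^2$ into squares of polynomials, however long, some $q_i$ has $C(q_i)\ge2^{n/4-O(\log n)}$.
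- Theorem 2 gives sparse sums of squares that need the largest possible number of squares, up to a factor polynomial in the degree and the number of variables. It bounds $\bar n$ for arbitrary polynomials $\varphi_j$.
- Theorem 3 gives sums of two squares in two variables, of degree $m$ and complexity $O(\log m)$. Every nonzero $q_i$ in every polynomial decomposition has complexity at least of order $\sqrt{m/\log m}$.

For the forms in the main result, the full lifting gives $\psi^*=f^*=0$, while every lifting by subexponentially many elementary substitutions gives $\psi^*=-\infty$. We make no claim about certificates with unrestricted denominators.

The link between liftings and squares is the argument of [2], which we record for general liftings. Let $U$ be the linear span of $1,\varphi_1,\dots,\varphi_{\bar n}$.

**THEOREM 1.** If $\psi^*>-\infty$, then $P-\psi^*=\sum_{i=0}^{\bar n}q_i^2$ on $X$ for some $q_i\in U$. Conversely, if $P-\gamma$ equals a sum of squares of elements of $U$ on $X$, then one additional redundant constraint gives $\psi^*\ge\gamma$.

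*Proof.* Let $\gamma<\psi^*$. For some $u$ the quadratic function $K_0+\sum u_iK_i-\gamma$ is nonnegative, so it is a sum of $\bar n+1$ squares of affine functions. Substituting $y=\varphi(z)$ gives a decomposition of $P-\gamma$ on $X$. As $\gamma\to\psi^*$, the summands stay bounded at each point of $X$. They lie in a finite-dimensional space of functions on $X$, so a subsequence converges.

Conversely, let $P-\gamma=\sum a_i(\varphi)^2$ on $X$, with $a_i$ affine. Add the constraint $K_0-\gamma-\sum a_i^2=0$ and give it the multiplier $-1$. Q.E.D.

We shall use the following consequence. If $P$ is a form of degree $2\delta$, $X=\mathbb R^n$ and $\psi^*>-\infty$, then $\deg q_i\le\delta$, and therefore

$$P=\sum_{i=0}^{\bar n}\big(q_i^{[\delta]}\big)^2,\qquad q_i\in U. \tag{3}$$

Here $q^{[\delta]}$ denotes the homogeneous part of degree $\delta$.

Two examples show the mechanisms behind the lower bounds.

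**I.** Consider the polynomial $\sum_{j=0}^{d-1}(x^j-s\,x'^j)^2$ in three variables $x,x',s$. Any decomposition of it has the form $\sum_{i=1}^r(\alpha_i+s\beta_i)^2$, with $\alpha_i,\beta_i$ polynomials in $x,x'$. The sum $\sum\alpha_i^2$ does not depend on $x'$. So each $\alpha_i$ is bounded in $x'$ for fixed $x$, and hence depends on $x$ alone. Likewise $\beta_i$ depends on $x'$ alone. The coefficient matrix of

$$\sum_i\alpha_i(x)\beta_i(x')=-\sum_{j<d}(xx')^j$$

has rank $d$, and so $r\ge d$.

Now multiply the polynomial by $h^2$, where $h=(1-x^2)(1-x'^2)(1-xx')$. The geometric sums collapse, leaving a number of terms bounded independently of $d$. In a decomposition of the product, each polynomial being squared vanishes on the real zeros of $h$ and is therefore divisible by $h$. Thus the product still needs $d$ squares.

**II.** For $\nu>0$ consider the quadratic forms

$$M_\nu=s_3^2+\nu s_1^2-2\nu s_0s_2,\qquad J_\nu=s_2^2+\nu s_0^2-2s_1s_3. \tag{4}$$

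They give a matrix inequality of the familiar kind with rational data and an irrational solution:

$$M_\nu+\sqrt\nu\,J_\nu=(s_3-\sqrt\nu\,s_1)^2+\sqrt\nu\,(s_2-\sqrt\nu\,s_0)^2.$$

Both forms vanish at the two real points $s=(1,\tau,\tau^2,\tau^3)$, $\tau=\pm\nu^{1/4}$. If a linear form $\sum c_js_j$ vanishes at both points, subtracting the two equations gives

$$c_1=-\sqrt\nu\,c_3. \tag{5}$$

We shall impose (5) for exponentially many $\nu$ at once, with the same $c_3$.

The next lemma places such identities inside a single polynomial with few terms. Absorbing remainders into high pure powers is a device used by Lasserre and Netzer [12]. Write $\|W\|$ for the sum of the absolute values of the coefficients of $W$. For $e\ge1$ put

$$\Theta_e(x)=1+\sum_i x_i^{2e}.$$

Hurwitz [13] showed that $\sum_{i=1}^{2e}v_i^{2e}-2e\,v_1\cdots v_{2e}$ is a sum of squares. By substitution, $\Theta_e-\mu^2$ is a sum of squares for every monomial $\mu$ of degree at most $e$.

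**LEMMA 1.** Let $M,H_1,\dots,H_p$ be quadratic forms in $s$ whose coefficients are polynomials in $x$. Let $\lambda>0$ and

$$P(x,s)=M+\Theta_e(x)\Big(\lambda^2+\sum_jH_j^2\Big). \tag{6}$$

(a) Suppose that $M+\sum W_jH_j$ is a sum of squares for some real polynomials $W_j(x)$ with $\deg W_j\le2e$ and $\sum\|W_j\|\le\lambda$. Then $P$ is a sum of squares.

(b) Suppose that $P=\sum q_i^2$, and let $\ell_i$ be the part of $q_i$ of degree one in $s$. Then $\sum\ell_i^2=M$ at every real point $(x,s)$ at which all $H_j$ vanish.

*Proof.* (a) Write each term of each $W_j$ as $w\mu'\mu''$, with $w\in\mathbb R$ and monomials $\mu',\mu''$ of degree at most $e$. Then

$$-w\mu'\mu''H_j=\frac{|w|}{\lambda}\Big[\Big(\frac\lambda2\mu'-\operatorname{sign}(w)\,\mu''H_j\Big)^2-\frac{\lambda^2}{4}\mu'^2-\mu''^2H_j^2\Big].$$

Adding all these expressions to $M+\sum W_jH_j$ gives $M$. The weights $|w|/\lambda$ have sum at most one. Hence, after $\lambda^2\Theta_e+\sum\Theta_eH_j^2$ is added, the negative terms are absorbed into sums of squares.

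(b) At such a point, $P(x,ts)=\lambda^2\Theta_e(x)+t^2M(x,s)$ for all real $t$. So each $q_i(x,ts)$ has degree at most one in $t$. Now compare the coefficients of $t^2$. The lemma is proved.

The multipliers $W_j$ do not appear in (6). They may have exponentially many terms and irrational coefficients.

**THEOREM 2 (on the number of squares).** Let $k\ge1$ and $d\ge2$. There is an explicit form of degree $2d+6$ in $2k+4$ variables that is a sum of squares of polynomials, but not of fewer than $\binom{k+d}{d}$ such squares. It has $O(k^3)$ terms, at most 33 when $k=1$, and integer coefficients bounded by a polynomial in $k$ and $d$. For its unconstrained minimization, every lifting with $\bar n+1<\binom{k+d}{d}$ has $\psi^*=-\infty$.

*Proof.* Take variables $x,x'\in\mathbb R^k$ and $t,s_1,s_2$. Put $g=(1+\sum x_ix_i')/(k+1)$ and

$$M=s_1^2\Theta_d(x)+s_2^2\Theta_d(x')-2s_1s_2t^d,\qquad H=(k+1)s_1s_2(t-g),$$

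$$P=M+\Theta_{d-1}(x,x',t)\,(d^2+H^2).$$

The required form is the homogenization of $P$. The assertions about its degree, terms and coefficients are read off these formulas.

We have $g^d=\sum_{|a|\le d}p_ax^ax'^a$, where the $\binom{k+d}{d}$ numbers $p_a$ are positive and sum to one. Let

$$W=\frac2{k+1}\sum_{j=0}^{d-1}t^{d-1-j}g^j.$$

Then $\deg W\le2d-2$, $\|W\|\le d$ and $WH=2s_1s_2(t^d-g^d)$. Consequently

$$M+WH=\sum_ap_a\Big[(s_1x^a-s_2x'^a)^2+s_1^2\big(\Theta_d(x)-x^{2a}\big)+s_2^2\big(\Theta_d(x')-x'^{2a}\big)\Big].$$

By Lemma 1(a), $P$ is a sum of squares.

Suppose that $P$ is a sum of $r$ squares. Lemma 1(b), applied on the set $t=g$, gives a polynomial identity

$$s_1^2\Theta_d(x)+s_2^2\Theta_d(x')-2s_1s_2g^d=\sum_{i=1}^r(s_1\alpha_i+s_2\beta_i)^2.$$

As in Example I, $\alpha_i$ depends only on $x$ and $\beta_i$ only on $x'$. Thus $g^d=-\sum\alpha_i(x)\beta_i(x')$, and the diagonal matrix with entries $p_a$ has rank at most $r$. The assertion about liftings follows from (3). Theorem 2 is proved.

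This bound is close to the best possible. Choi, Lam and Reznick [14] showed that a sum of squares of this degree and number of variables is a sum of $r$ squares with $r(r+1)/2\le\binom{2k+2d+9}{2k+3}$. Vandermonde's identity and log-concavity give $\binom{2k+2d}{2k}\le(2k+1)\binom{k+d}{d}^2$. Hence $O((k+d)^5)\binom{k+d}{d}$ squares always suffice. The examples of large length due to Scheiderer [15] are built from points in general position, and beyond ternary forms his general bound relies on a conjecture.

For fixed degree $2\delta\ge10$ in $n$ variables, Theorem 2 forces $\bar n$ to be at least of order $n^{\delta-3}$. The full lifting has order $n^\delta$.

Theorem 2 leaves open the possibility that a long decomposition consists of simple squares and can be described briefly. To exclude this we need a standard parametrization of circuits, going back to Paterson and Stockmeyer, Strassen, and Schnorr; see [16, Chap. 9].

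**LEMMA 2.** Let $n\ge2$ and $L\ge0$. There is a polynomial $Q(c,z)$ with integer coefficients, in $z_1,\dots,z_n$ and at most $(L+n)^2$ parameters $c$, with the following properties. Every $q$ with $C(q)\le L$ equals $Q(c,\cdot)$ for some real $c$. The coefficient in $Q$ of a monomial of degree $\nu$ in $z$ has degree at most $L\nu+1$ in $c$.

*Proof.* Deleting the constant terms of $A$ and $B$ changes $AB$ by an affine function of the earlier variables. So we may suppose that each of the $L$ substitutions multiplies two linear combinations of earlier variables. The parameters are the coefficients of these combinations and of the final affine function. Their number is

$$\sum_{j=1}^L2(n+j-1)+(n+L+1)=L^2+2nL+n+1\le(L+n)^2.$$

We claim that, in the $j$-th product, the coefficient of a monomial of degree $\nu$ has degree at most $j\nu$ in $c$. Neither factor has a constant term, so only $\nu\ge2$ occurs. By induction the degree in $c$ is at most $2+(j-1)\nu\le j\nu$. The final affine function adds one. The lemma is proved.

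We first apply this in two variables. The polynomials below are instances of Scheiderer's sums of squares that have no rational decomposition [17]. The counting resembles the proof by Lipton and Stockmeyer [18] that easy polynomials can have hard factors.

**THEOREM 3 (on two variables).** Let $m$ be a positive multiple of 12 and

$$F_m(z_1,z_2)=\det(A^m+A+I),\qquad A=\begin{pmatrix}0&-z_1\\1&z_2\end{pmatrix}.$$

Then $F_m$ has degree $m$, is a sum of two squares, has minimum zero, and satisfies $C(F_m)=O(\log m)$. Every nonzero real polynomial $q$ of degree at most $3m/4$ that vanishes at all global minimizers of $F_m$ satisfies

$$C(q)+2\ge\frac1{22}\sqrt{\frac m{\ln m}}. \tag{7}$$

In particular, (7) holds for every nonzero $q_i$ in any polynomial identity $G^2F_m=\sum q_i^2$ with $\deg G\le m/4$. Its right side also bounds $\bar n$ from below for every exact lifting by elementary substitutions.

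*Proof.* Repeated squaring of $A$ gives $C(F_m)=O(\log m)$. The trinomial $t^m+t+1$ has no real roots. It is irreducible over $\mathbb Q$ because $m\not\equiv2\pmod3$ [19]. When this trinomial is irreducible, its Galois group is the full symmetric group [20]. With $\theta$ running over its roots,

$$F_m=\prod_\theta e_\theta,\qquad e_\theta=z_1-\theta z_2+\theta^2.$$

Pairing conjugate factors represents $F_m$ as a sum of two squares. The lines $e_\theta=0$ and $e_\eta=0$ meet at $z_{\theta\eta}=(\theta\eta,\theta+\eta)$. The real zeros of $F_m$ are the points $z_{\theta\bar\theta}$.

Let $q$ be as in the theorem, and put $L=C(q)$. We may suppose $L\le m$. Form a graph $\Gamma(q)$ on the roots by joining distinct $\theta,\eta$ when $q(z_{\theta\eta})=0$. It contains the perfect matching given by complex conjugation.

We first show that it contains few perfect matchings. At least $m/4$ of the $e_\theta$ do not divide $q$. For each of these, $q$ has at most $3m/4$ zeros on the line $e_\theta=0$, so the vertex $\theta$ has degree at most $3m/4$.

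Generate a uniformly random perfect matching of all the roots, one pair at a time. In each of the first $m/12$ steps we can start from an unmatched vertex of degree at most $3m/4$. Its partner is uniform among more than $5m/6$ vertices, so the pair is an edge with conditional probability at most $9/10$. Thus $\Gamma(q)$ contains at most a fraction $(9/10)^{m/12}$ of all perfect matchings.

Write $q=Q(c,\cdot)$ as in Lemma 2. Each permutation of the roots extends to an automorphism $\sigma$ of $\mathbb C$. The polynomial $Q(\sigma c,\cdot)$ has the same degree as $q$, and its graph is $\sigma\Gamma(q)$. Every perfect matching lies in one of these graphs. Hence at least $(10/9)^{m/12}$ of them are distinct.

On the other hand, each graph is a zero pattern of $\binom m2$ fixed polynomials in $c$. These are the values at the points $z_{\theta\eta}$ of $Q$ truncated to degree $3m/4$ in $z$. They have degree at most $3Lm/4+1\le m^2$. By [21], $R$ polynomials of degree at most $\Delta$ in $p$ variables, over any field, have at most $\binom{R\Delta+p}{p}\le(R\Delta+1)^p$ zero patterns. Therefore

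$$(10/9)^{m/12}\le m^{4(L+2)^2}.$$

Since $\ln(10/9)/48>1/484$, this gives (7).

In an identity $G^2F_m=\sum q_i^2$ with $\deg G\le m/4$, each $q_i$ has degree at most $3m/4$ and vanishes at the real zeros of $F_m$. The assertion about liftings follows from Theorem 1. Theorem 3 is proved.

In Theorem 3 the degree is exponential in the complexity of $F_m$. For sums of two squares a large degree is unavoidable. Indeed, $q_1+iq_2$ divides $q_1^2+q_2^2$, and by Kaltofen's theorem [22] a factor has circuit size polynomial in the size and degree of the product. The main result shows that no such theorem holds for general sums of squares.

Fix $n$ and $\delta$. In the space of forms of degree $\delta$, let $E_L$ be the closure of $\{q^{[\delta]}:C(q)\le L\}$. It is invariant under multiplication by real numbers. Let $\Sigma_L$ be the set of all finite sums of squares of elements of $E_L$.

The convex cone $\Sigma_L$ is closed. By Carathéodory's theorem the number of summands can be bounded, and along a convergent sequence of sums the summands themselves stay bounded.

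**THEOREM 4.** Let $k,d\ge2$, $N=k^d$, $n=kd+5$ and $\delta=d+3$. There is an explicit form $F$ of degree $2\delta$ in $n$ variables, with $O(n^3)$ terms and integer coefficients of $O(\log N)$ bits, such that $F$ is a sum of squares of polynomials, but

$$F\in\Sigma_L\quad\text{implies}\quad L+n\ge\frac{\sqrt N}{3\log_2N}. \tag{8}$$

In particular, every polynomial decomposition $F=\sum q_i^2$ contains a $q_i$ with

$$C(q_i)\ge\frac{\sqrt N}{3\log_2N}-n.$$

For the unconstrained minimization of $F$, the full lifting gives $\psi^*=f^*=0$. Every lifting by elementary substitutions with $\bar n<\sqrt N/(3\log_2N)$ gives $\psi^*=-\infty$, whatever redundant constraints it contains.

*Proof.* Take variables $s_0,\dots,s_3$ and an array $x_{ja}$, $0\le j<d$, $0\le a<k$. Let $\mathcal H$ consist of the polynomials

$$x_{ja}x_{ja'}\quad(a<a'),\qquad x_{ja}^2-x_{ja},\qquad\sum_ax_{ja}-1.$$

Their common zeros are the $N$ arrays of zeros and ones with exactly one 1 in each row. On these points the function

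$$g(x)=1+\sum_{j,a}ak^jx_{ja}$$

takes each of the values $1,\dots,N$ once. Let $\zeta_\nu$ be the point with $g(\zeta_\nu)=\nu$. Let $m_\nu$ be the product of the $d$ variables that equal one at $\zeta_\nu$.

Replace $\nu$ by $g(x)$ in (4):

$$M=s_3^2+gs_1^2-2gs_0s_2,\qquad J=s_2^2+gs_0^2-2s_1s_3.$$

Define $F$ as the homogenization of

$$P=M+\Theta_{d-1}(x)\Big((21N^5)^2+J^2+(s_0^4+s_1^4+s_2^4+s_0^2s_2^2)\sum_{h\in\mathcal H}h^2\Big). \tag{9}$$

Its degree, number of terms and coefficients are as stated. The polynomial (9) has the form (6) with $e=d-1$ and $\lambda=21N^5$. The forms $H_j$ are $J$ and the products $s_0^2h$, $s_1^2h$, $s_2^2h$, $s_0s_2h$ for $h\in\mathcal H$.

We begin by showing that $P$ is a sum of squares. Every monomial $\mu(x)$ of degree at most $2d$ has a representation

$$\mu-\sum_\nu\mu(\zeta_\nu)m_\nu=\sum_{h\in\mathcal H}V_hh,\qquad\deg V_h\le2d-2,\quad\sum_h\|V_h\|\le2N. \tag{10}$$

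If $\mu$ contains two different variables of one row, it is a monomial multiple of some $h$, and (10) is clear. Otherwise, lower its exponents to one by means of $x_{ja}^2-x_{ja}$. This takes at most $2d\le N$ steps, each with a monomial multiplier of degree at most $2d-2$. Then multiply successively by $\sum_ax_{ja}$ for each row $j$ that does not occur in $\mu$. These steps use multipliers of degree at most $d-1$ and of total norm at most $1+k+\dots+k^{d-1}\le N$. The result is $\sum\mu(\zeta_\nu)m_\nu$, which proves (10).

Put $R_\rho=\sum_\nu\nu^\rho m_\nu$, so that $R_\rho(\zeta_\nu)=\nu^\rho$, and let

$$B=(s_3-R_{1/2}s_1)^2+(R_{1/4}s_2-R_{3/4}s_0)^2.$$

Expansion gives

$$\begin{aligned}B-M-R_{1/2}J={}&s_0^2\big(R_{3/4}^2-gR_{1/2}\big)+s_1^2\big(R_{1/2}^2-g\big)\\&+s_2^2\big(R_{1/4}^2-R_{1/2}\big)-2s_0s_2\big(R_{1/4}R_{3/4}-g\big).\end{aligned}$$

The coefficients of $s_0^2,s_1^2,s_2^2,s_0s_2$ have degree at most $2d$ and vanish at every $\zeta_\nu$. The norms of $g,R_{1/4},R_{1/2},R_{3/4}$ are at most $N^2$, so these four coefficients have total norm at most $10N^4$.

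Apply (10) to each of their monomials. The terms containing $m_\nu$ cancel, because the coefficients vanish at the $\zeta_\nu$. Since also $\deg R_{1/2}=d\le2d-2$, we obtain

$$B=M+\sum_jW_jH_j,\qquad\deg W_j\le2d-2,\qquad\sum_j\|W_j\|\le N^2+20N^5\le\lambda.$$

By Lemma 1(a), $P$ is a sum of squares, and hence so is $F$.

Next we show that every decomposition contains all the numbers $\sqrt\nu$ in a single summand. Suppose $F=\sum q_i^2$ with $q_i\in E_L$. Set the homogenizing variable equal to one, and write the part of $q_i$ of degree one in $s$ as

$$\ell_i=\sum_{j=0}^3c_{ij}(x)s_j.$$

At $s=(0,0,0,1)$ all the $H_j$ vanish for every $x$, while $M=1$. By Lemma 1(b), $\sum_ic_{i3}(x)^2=1$ for all real $x$. A bounded polynomial is constant. Hence the $c_{i3}$ are constants, and at least one of them is nonzero. Fix such an index $i$.

At $x=\zeta_\nu$, $s=(1,\tau,\tau^2,\tau^3)$, with $\tau=\pm\nu^{1/4}$, all the $H_j$ vanish and $M=0$. By Lemma 1(b), $\ell_i$ vanishes there too. So (5) gives

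$$c_{i1}(\zeta_\nu)=-\sqrt\nu\,c_{i3},\qquad\nu=1,\dots,N.$$

For any form $q$ of degree $\delta$, let $\Lambda_\nu(q)$ be the value at $x=\zeta_\nu$, $s=0$ of the derivative with respect to $s_1$ of its dehomogenization. This is a linear function of the coefficients of $q$ with integer weights. The form $q^*=-q_i/c_{i3}$ belongs to $E_L$ and satisfies

$$\Lambda_\nu(q^*)=\sqrt\nu,\qquad\nu=1,\dots,N. \tag{11}$$

It remains to show that (11) requires $L$ to be large. Here we follow the method of Baur and Halupczok [23] for polynomials with square roots as coefficients. We may suppose $L\le N$. Let $T$ be the number of primes not exceeding $N$. For each such prime $\nu$ put

$$\Phi_\nu(c)=\Lambda_\nu\big(Q(c,\cdot)^{[\delta]}\big),$$

with $Q$ from Lemma 2. These are integer polynomials of degree at most $L\delta+1$ in at most $(L+n)^2$ variables.

The $2^T$ products $\prod_{\nu\in S}\Phi_\nu$, indexed by sets $S$ of these primes, are linearly independent over $\mathbb Q$. Indeed, a rational relation among them would give $\sum_Sr_S\prod_{\nu\in S}\Lambda_\nu(q)=0$ on all of $E_L$, by continuity. At $q=q^*$ this is a rational relation among square roots of distinct squarefree integers, and every such relation is trivial.

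Each product has degree at most $T(L\delta+1)$. Counting monomials, and using $T<N$, $L\le N$ and $\delta\le2N$, we get

$$2^T\le\big(T(L\delta+1)+1\big)^{(L+n)^2}\le N^{4(L+n)^2}.$$

Chebyshev's estimate $T\ge N/(2\log_2N)$ now yields $(L+n)^2\ge N/(8\log_2^2N)$. This proves (8).

In any decomposition of $F$ the $q_i$ are forms of degree $\delta$, so (8) applies with $L=\max C(q_i)$. If a lifting by $L=\bar n-n$ elementary substitutions has $\psi^*>-\infty$, then $F\in\Sigma_L$ by (3). Finally, the full lifting is exact by Theorem 1. Theorem 4 is proved.

Taking $k=2$ gives the bound $2^{n/4-O(\log n)}$ announced above. For fixed $d\ge3$ and growing $k$, the bound has order $n^{(\delta-3)/2}/\log n$. By comparison, any form of degree $\delta$ can be computed with $O(n^{\lceil\delta/2\rceil})$ multiplications, by splitting its monomials into halves. The exponent is therefore optimal up to an additive constant.

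Four comments delimit the scope of these results.

1. Theorem 4 does not restrict the number of squares, so it also covers certificates that generate their squares implicitly. Suppose that $p_1,\dots,p_r$ are computed together with $S$ multiplications, and that $F$ is obtained from the $p_i^2$ and nonnegative constants by any number of additions and multiplications. On expansion, every nonzero summand is the square of a product with at most $\delta$ nonconstant factors $p_i$. Hence $F\in\Sigma_{S+\delta}$, and (8) bounds $S$. Similarly, $F$ cannot be split into any number of sums of squares, each supplied by its own small lifting by elementary substitutions.

2. Restricting the problem to a ball does not make exactness cheap. Let $F$ be a form of degree $2\delta$ from Theorem 2 or 4, and impose $|z|^2+t^2=1$ with a slack variable $t$, as in [1]. If $\psi^*=0$, Theorem 1 gives $F=\sum q_i\big(z,\sqrt{1-|z|^2}\big)^2$ near the origin. The Taylor terms of degree $\delta$ then form a decomposition of $F$. So the bound on $\bar n$ in Theorem 2 is necessary for exactness. Replacing the square root by its Taylor polynomial costs at most $n+\delta$ multiplications. Thus an exact lifting by $L$ elementary substitutions gives $F\in\Sigma_{L+n+\delta}$, and (8) applies. The same comparison of lowest terms handles identities $GF=\sum q_i^2$ with a polynomial $G$ of any degree such that $G(0)>0$.

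3. The lower bounds survive small perturbations, because $\Sigma_L$ and the set of sums of $r$ squares are closed. Consider $F+\varepsilon\sum_i(z_i^2+z_i^{2\delta})$ for sufficiently small $\varepsilon>0$. Its leading form shows that the same small liftings give $\psi^*=-\infty$. Yet it has a unique, nondegenerate global minimizer. Moreover, by Hurwitz's theorem and the one-variable case, $\sum_i(z_i^2+z_i^{2\delta})-\mu^2$ is a sum of squares for every monomial $\mu$ of degree $1,\dots,\delta$. So the full lifting attains its estimate with a positive definite Lagrange function, which is the strong ω-property of [1]. We give no bound on the size of $\varepsilon$.

4. The arguments do not cover unrestricted denominators, approximate estimates on compact sets, or refutations of Boolean systems. They also do not separate algebraic complexity classes: although $F$ has integer coefficients, the hard summands have irrational ones. We do not know whether a polynomial of polynomial degree and circuit size that is a sum of three squares always has a decomposition of polynomial circuit size.

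## LITERATURE CITED

1. N. Z. Shor, "An approach to obtaining global extremums in polynomial mathematical programming problems," Kibernetika, No. 5, 102–106 (1987).
2. N. Z. Shor, "Class of global minimum bounds of polynomial functions," Cybernetics, 23, 731–734 (1987).
3. J. B. Lasserre, "Global optimization with polynomials and the problem of moments," SIAM J. Optim., 11, 796–817 (2001).
4. P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems," Math. Program., 96, 293–320 (2003).
5. N. Gärtner, V. Magron, and F. Vallentin, "Sums of squares in polynomial time," arXiv:2606.25118 (2026).
6. J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," Proc. 47th STOC (2015).
7. C. Scheiderer, "Spectrahedral shadows," SIAM J. Appl. Algebra Geom., 2, 26–44 (2018).
8. M. Lauria and J. Nordström, "Tight size-degree bounds for sums-of-squares proofs," arXiv:1504.01656 (2015).
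9. P. Raghavendra and B. Weitz, "On the bit complexity of sum-of-squares proofs," arXiv:1702.05139 (2017).
10. M. A. Forbes, A. Shpilka, I. Tzameret, and A. Wigderson, "Proof complexity lower bounds from algebraic circuit complexity," arXiv:1606.05050 (2016).
11. Y. Alekseev, D. Grigoriev, E. A. Hirsch, and I. Tzameret, "Semi-algebraic proofs, IPS lower bounds, and the τ-conjecture: can a natural number be negative?" Proc. 52nd STOC (2020).
12. J. B. Lasserre and T. Netzer, "SOS approximations of nonnegative polynomials via simple high degree perturbations," Math. Z., 256, 99–112 (2007).
13. A. Hurwitz, "Ueber den Vergleich des arithmetischen und des geometrischen Mittels," J. Reine Angew. Math., 108, 266–268 (1891).
14. M. D. Choi, T. Y. Lam, and B. Reznick, "Sums of squares of real polynomials," Proc. Sympos. Pure Math., 58, Part 2, 103–126 (1995).
15. C. Scheiderer, "Sum of squares length of real forms," arXiv:1603.05430 (2016).
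16. P. Bürgisser, M. Clausen, and M. A. Shokrollahi, Algebraic Complexity Theory, Springer, Berlin (1997).
17. C. Scheiderer, "Sums of squares of polynomials with rational coefficients," J. Eur. Math. Soc., 18, 1495–1513 (2016).
18. R. J. Lipton and L. J. Stockmeyer, "Evaluation of polynomials with super-preconditioning," J. Comput. System Sci., 16, 124–139 (1978).
19. E. S. Selmer, "On the irreducibility of certain trinomials," Math. Scand., 4, 287–302 (1956).
20. H. Osada, "The Galois groups of the polynomials $X^n+aX^l+b$," J. Number Theory, 25, 230–238 (1987).
21. L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," J. Amer. Math. Soc., 14, 717–735 (2001).
22. E. Kaltofen, "Factorization of polynomials given by straight-line programs," in: Randomness and Computation, JAI Press, 375–412 (1989).
23. W. Baur and K. Halupczok, "On lower bounds for the complexity of polynomials and their multiples," Comput. Complexity, 8, 309–315 (1999).
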